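# Exact Spacing Thresholds for Decoupling Goal Assignment from Collision Avoidance in Teams of Autonomous Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when $N$ double-integrator agents may choose goals as if they were points and resolve collisions afterwards. The agents are balls of radius $R$ in obstacle-free $\mathbb R^d$, $d\ge2$, without speed or control limits. They share an initial velocity, the goals share a velocity, and both the starts and the goals are spaced at least $\Delta\ge 2R$ apart. An assignment is $k$-stable if no group of at most $k$ agents can lower its unconstrained energy by exchanging goals. We prove that the cost of making such an assignment safe has the threshold
$$\Delta_k=2R\,\big(\cos\tfrac{\pi}{2k}\big)^{-2\lfloor d/2\rfloor/d}.$$
Above it, every $k$-stable assignment can be executed safely with a detour and an extra energy per agent that are bounded independently of $N$ and of the travel distances. Given the assignment, each agent needs only data from within a fixed sensing horizon. Below the threshold, some $k$-stable assignments require extra energy of order at least $N^{2/d}$ per agent. In the plane, $\Delta_2$ is the classical spacing $2\sqrt2R$. For optimal assignments, any fixed spacing above $2R$ suffices: assigning first is then within a constant factor, and within a constant per agent, of the joint optimum. These constants are polynomial in the inverse clearance, and a planar example shows that polynomial growth is unavoidable.

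## 1. INTRODUCTION

### 1.1 Motivation

A swarm that changes formation must decide which agent takes which goal, and how the agents get there without colliding. Minimizing energy over both decisions is a nonconvex mixed-integer problem. It is therefore usual to assign goals with collisions ignored, and then to repair the trajectories.

Beaver and Malikopoulos [1] built a decentralized framework on this decoupling. They remark that it usually leaves the assignment unaffected, and they raise the question of what information the agents need. Neither matter is obvious in a crowded swarm. An agent that swerves displaces its neighbors, and the disturbance may spread through the whole team. Moreover, a decentralized assignment is generally not optimal, since only small groups of agents negotiate with each other. We ask how large these groups must be for the repair to stay cheap and local.

### 1.2 Related Work

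The closest result is due to Turpin, Michael, and Kumar [2]. If the starts and the goals are spaced more than $2\sqrt2R$ apart, then the assignment that minimizes the sum of squared distances has collision-free straight trajectories. Their argument uses only that no two agents gain by swapping goals. Recent large-scale planners still rely on this condition [3]. At smaller spacings the straight trajectories can collide, and we know of no published bound on the repair energy per agent that is independent of $N$.

Other objectives have been studied for disks. Solovey et al. [4] nearly minimize total path length among obstacles at spacing $4R$, and Farhana et al. [5] obtain a constant factor at spacing $8R/3$. Both require clearance from the obstacles. Demaine et al. [6] approximate the makespan for well-separated labeled disks, and prove a lower bound of order $N^{1/4}$ on the stretch for densely packed ones. These objectives do not charge for acceleration. For the energy objective, Kamm et al. solve the rest-to-rest problem for two agents [7] and treat very large teams numerically through stationarity conditions [8].

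Our proofs use several known ideas. The angle $\pi/k$ comes from Asplund's analysis of $k$-cyclically monotone linear maps [9]. Our density bound is a discrete, finite-$k$ analogue of McCann's displacement convexity [10], and it uses Minty's parametrization of monotone sets [11]. Its quantitative form adapts a stability argument for strongly convex transport potentials; see [12]. Rearrangement by tiles and lower bounds by Voronoi areas both appear in [6].

For the model of Section 2, the main contributions are:

1. a bound on the density of the unconstrained motion under any $k$-stable assignment (Theorem 1);
2. a local repair with bounded energy per agent whenever $\Delta>\Delta_k$ (Theorem 2), which shows that decoupling is near-optimal at every fixed positive clearance (Corollary 1);
3. proofs that $\Delta_k$ cannot be lowered (Theorem 3) and that, in the plane, the clearance cannot be removed (Theorem 4).

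The constants are large, and for finite $k$ they come from a compactness argument. The thresholds are exact.

### 1.3 Organization of This Paper

Section 2 states the problem and collects preliminary facts. Section 3 proves the density bound for stable assignments. Section 4 converts that bound into safe trajectories. Section 5 gives the lower bounds, and Section 6 lists open questions.

## 2. PROBLEM FORMULATION

Consider $N$ agents and $M\ge N$ goals in $\mathbb R^d$, $d\ge2$. On $[0,T]$, agent $i$ obeys $\ddot p_i=u_i$ with $u_i\in L^2$. The energy of the team is
$$E=\frac12\sum_{i=1}^N\int_0^T|u_i(t)|^2\,dt.\tag{1}$$
A motion is *safe* if
$$|p_i(t)-p_j(t)|\ge2R\qquad\text{for all }i\ne j,\ t\in[0,T].\tag{2}$$
Agent $i$ starts at $x_i$. At time $T$ it must match the position and velocity of its goal. We call a family of points *$\gamma$-separated* if its pairwise distances are at least $\gamma$.

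**Assumption 1.** The starts are $\Delta$-separated, and so are the goal positions at time $T$, where $\Delta\ge2R$.

No separation is required between a start and a goal.

**Assumption 2.** All agents have initial velocity $v^0$, and all goals have terminal velocity $v^f$. There are no obstacles and no speed or control limits.

This covers rest-to-rest transfers and translating formations. Remark 2 treats individual velocities.

An *assignment* $\sigma$ gives distinct goals to the agents. We write $y_i$ for the terminal position of the goal of agent $i$. Let $E_0(\sigma)$ be the least energy needed to execute $\sigma$ when (2) is ignored, and let $E(\sigma)$ be the infimum over safe motions. The joint optimum is $E^*=\min_\sigma E(\sigma)$.

**Definition 1.** The *repair cost* of $\sigma$ is $E(\sigma)-E_0(\sigma)$.

**Definition 2.** For $k\in\{2,3,\dots,\infty\}$, an assignment is *$k$-stable* if no group of at most $k$ agents can decrease $E_0$ by permuting its goals.

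Every minimizer of $E_0$ is $\infty$-stable. Repeating profitable exchanges within groups of at most $k$ agents always ends at a $k$-stable assignment.

**Problem 1.** Find the spacings $\Delta$ at which every $k$-stable assignment has repair cost $O(N)$, uniformly over starts and goals, and construct the repair from local information.

The answer is expressed through
$$\kappa=\kappa_k=\Big(\cos\frac\pi{2k}\Big)^{2\lfloor d/2\rfloor/d},\qquad \kappa_\infty=1,\qquad \Delta_k=\frac{2R}{\kappa_k}.$$

*Table 1: The threshold $\Delta_k/R$.*

| $k$ | 2 | 3 | 4 | 6 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| $d=2$ | 2.828 | 2.309 | 2.165 | 2.071 | 2.025 | 2 |
| $d=3$ | 2.520 | 2.201 | 2.108 | 2.047 | 2.017 | 2 |

### 2.1 Preliminaries

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$. Cubes are axis-parallel, and $B(o,r)$ is a closed ball.

When (2) is ignored, the optimal trajectory of agent $i$ is the cubic $q_i(t)=z_i(s(t))+\bar q(t)$, where
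$$z_i(s)=(1-s)x_i+sy_i,\qquad s(t)=3(t/T)^2-2(t/T)^3.$$
Here $\bar q$ is the cubic that vanishes at $0$ and $T$ and has end velocities $v^0,v^f$. It is common to all agents, so it does not affect distances. The energy of $q_i$ is
$$\frac6{T^3}\Big|y_i-x_i-\frac T2(v^0+v^f)\Big|^2+\frac{|v^f-v^0|^2}{2T}.\tag{3}$$
If $p_i=q_i+w_i$ has the same boundary states, two integrations by parts give
$$E=E_0(\sigma)+\frac12\sum_i\int_0^T|\ddot w_i|^2\,dt.\tag{4}$$

Permuting goals changes the sum of (3) only through the term $-12T^{-3}\sum_i\langle x_i,y_i\rangle$. Permutations and closed walks split into cycles. Hence, for finite $k$, an assignment is $k$-stable exactly when
$$\sum_{m=1}^k\langle y_{i_m},\,x_{i_m}-x_{i_{m+1}}\rangle\ge0,\qquad i_{k+1}=i_1,\tag{5}$$
for all $i_1,\dots,i_k$, with repetitions allowed. This condition is inherited by subteams. It is unchanged when the starts and the goals are translated separately. It implies $\langle x_i-x_j,y_i-y_j\rangle\ge0$, and therefore the inequality behind [2]:
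$$|z_i(s)-z_j(s)|^2\ge(1-s)^2|x_i-x_j|^2+s^2|y_i-y_j|^2.\tag{6}$$

Finally, let $P(L)$ be the largest size of a $1$-separated subset of $[0,L]^d$. Subdividing a cube, and placing copies of a cube at unit gaps, give $P(mL)\le m^dP(L)\le P(m(L+1))$ for integers $m\ge1$. Thus $\rho=\lim_{L\to\infty}P(L)/L^d$ exists, is positive, and satisfies
$$\rho L^d\le P(L)\le\rho(L+1)^d.\tag{7}$$
We never need the value of $\rho$.

## 3. Stable Goal Assignment

In Sections 3 and 4 we choose units such that
$$T=1,\qquad\kappa\Delta=1,$$
so that $\Delta\ge1$, and we fix $\delta\in(0,1/20]$.

Inequality (6) allows individual pairs to approach to distance $\Delta/\sqrt2$. We show that large cubes nevertheless contain hardly more agents than could be packed in them at unit spacing. We begin with the linear case.

**Lemma 1.** *Let $k$ be finite and $s\in(0,1)$. Let $A,B$ be real $d\times d$ matrices with $(1-s)A+sB=I$. Suppose that*
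$$\sum_{m=1}^k\langle B\xi_m,A(\xi_m-\xi_{m+1})\rangle\ge0$$
*for all $\xi_1,\dots,\xi_k\in\mathbb R^d$, where $\xi_{k+1}=\xi_1$. Then $\min\{|\det A|,|\det B|\}\le\kappa^{-d}$.*

*Proof.* We may assume that $A$ is invertible. Then $G=BA^{-1}$ satisfies $\sum_m\langle G\xi_m,\xi_m-\xi_{m+1}\rangle\ge0$.

Let $\lambda$ be an eigenvalue of $G$ with complex eigenvector $\xi$, and let $\omega=e^{\pm2\pi \mathrm i/k}$. Apply the inequality to the real parts of the vectors $\omega^m\xi$, then to their imaginary parts, and add. This gives $\operatorname{Re}(\lambda(1-\bar\omega))\ge0$. The argument of $1-\bar\omega$ is $\pm(\pi/2-\pi/k)$, so $\lambda=|\lambda|e^{\mathrm i\theta}$ with $|\theta|\le\pi/k$. By the weighted arithmetic–geometric mean inequality,
$$|1-s+s\lambda|\ge\operatorname{Re}\big(e^{-\mathrm i\theta/2}(1-s+s\lambda)\big)=\cos\tfrac\theta2\,(1-s+s|\lambda|)\ge\cos\tfrac\theta2\,|\lambda|^s.$$
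Real eigenvalues have $\theta=0$, and at most $2\lfloor d/2\rfloor$ eigenvalues are not real. Multiplying gives $|\det((1-s)I+sG)|\ge\kappa^d|\det G|^s$. Since $((1-s)I+sG)A=I$, we obtain $1\ge\kappa^d|\det A|^{1-s}|\det B|^s$. ∎

**Theorem 1 (Density Bound).** *There is $L_0=L_0(\delta,k,d)$ with the following property. Under Assumptions 1 and 2, for every $k$-stable assignment, every $s\in[\delta,1-\delta]$, and every cube $Q$ of side $L\ge L_0$,*
$$\#\{i:z_i(s)\in Q\}\le(1+\delta)\rho L^d.\tag{8}$$
*For $k=\infty$ one can take $L_0=C\delta^{-4}$.*

*Proof for finite $k$.* Suppose that (8) fails along a sequence of instances with sides $L_n\to\infty$ and parameters $s_n\to s\in[\delta,1-\delta]$. Keep only the agents counted in (8). Translate the starts and the goals so that one of these agents has $x_i=y_i=0$. By (6), all of them then satisfy $|x_i|,|y_i|\le\sqrt d\,L_n/\delta$.

Let $\mu_n$ give mass $L_n^{-d}$ to each point $(x_i/L_n,y_i/L_n)$. These measures are supported in a fixed compact set, and their masses are bounded because the starts are separated. Along a subsequence, $\mu_n$ converges weakly to a measure $\mu$ with support $S$, and the rescaled cubes converge to a closed unit cube. The limit has three properties.

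(a) Its mass is at least $(1+\delta)\rho$, and the map $(x,y)\mapsto(1-s)x+sy$ sends $S$ onto a compact subset $\Omega$ of that unit cube.

(b) Both marginals have density at most $\rho\kappa^d$. Indeed, an open cube of side $a$ has marginal measure at most $\lim_n P(aL_n/\Delta)/L_n^d=\rho\kappa^da^d$.

(c) The points of $S$ satisfy (5), and hence (6), because each is a limit of points in the supports of the $\mu_n$.

By (6), the map in (a) has a Lipschitz inverse $z\mapsto(X(z),Y(z))$ on $\Omega$. Extend $X$ to a Lipschitz map on $\mathbb R^d$, and extend $Y$ by the identity $(1-s)X(z)+sY(z)=z$.

Let $\nu$ be the image of $\mu$ on $\Omega$. For compact $F\subset\Omega$, property (b) and the area formula give
$$\nu(F)\le\rho\kappa^d\operatorname{vol}X(F)\le\rho\kappa^d\int_F|\det DX|.$$
The same holds for $Y$, and both bounds on $\nu$ extend to Borel sets by regularity. Therefore
$$\nu(\Omega)\le\rho\kappa^d\int_\Omega\min\{|\det DX|,|\det DY|\}.\tag{9}$$

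Almost every $z\in\Omega$ is a density point of $\Omega$ at which $X$ and $Y$ are differentiable. For such $z$ and any vectors $\xi_1,\dots,\xi_k$, the set $\Omega$ contains points $z+r\xi_m+o(r)$ as $r\to0$. Apply (5) to the corresponding points of $S$, after subtracting $(X(z),Y(z))$. Divide by $r^2$ and let $r\to0$. The matrices $A=DX(z)$ and $B=DY(z)$ then satisfy the hypothesis of Lemma 1. So (9) gives $\nu(\Omega)\le\rho$, which contradicts (a). ∎

For $k=\infty$ we use the following consequence of McCann's theorem [10]. *Suppose two compactly supported probability laws on $\mathbb R^d$ have densities at most $b$, and $(U,V)$ is a coupling that maximizes $\mathbb E\langle U,V\rangle$. Then $(1-\theta)U+\theta V$ has density at most $b$ for every $\theta\in[0,1]$.*

*Proof for $k=\infty$.* Keep only the $n\ge1$ agents counted in (8). Set
$$\eta=\frac{\delta}{20d},\qquad a_i=z_i(\eta),\qquad b_i=z_i(1-\eta).$$
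By (6), both families are $(1-\eta)$-separated. Also $z_i(s)=(1-\theta)a_i+\theta b_i$ for a common $\theta\in[0,1]$.

Let $J$ be a uniformly random agent. Let $\xi$ be independent of $J$ and uniform on the centered cube of side $1/\eta$. By (7), both $a_J+\xi$ and $b_J+\xi$ have density at most $\rho(1+3\eta)^d/n$. Take an optimal coupling of these two laws. Sampling from the conditional laws, we can write it as
$$U=a_J+\xi,\qquad V=b_{J'}+\xi',$$
where $(J',\xi')$ has the same law as $(J,\xi)$. Define
$$\beta(f,g)=\mathbb E\langle f_J,g_J-g_{J'}\rangle,\qquad \Gamma^2=\mathbb E|x_J-x_{J'}|^2+\mathbb E|y_J-y_{J'}|^2.$$

By Birkhoff's theorem, the law of $(J,J')$ is a mixture of permutation couplings. Stability therefore gives $\beta(x,y)\ge0$ and $\beta(y,x)\ge0$. Moreover, $\beta(x,x)+\beta(y,y)=\Gamma^2/2$. By bilinearity,
$$\beta(a,b)\ge\eta(1-\eta)\Gamma^2/2\ge\eta\Gamma^2/4.$$

On the other hand, optimality gives $\mathbb E\langle U,V\rangle\ge\mathbb E\langle a_J+\xi,b_J+\xi\rangle$. Expand both sides. Each noise is centered and independent of its own index, and $\mathbb E\langle\xi,\xi'\rangle\le\mathbb E|\xi|^2$. Hence
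$$\beta(a,b)\le\mathbb E\langle\xi,b_{J'}-b_J\rangle+\mathbb E\langle a_J-a_{J'},\xi'\rangle\le\sqrt d\,\Gamma/\eta.$$
It follows that $\Gamma\le4\sqrt d\,\eta^{-2}$. Thus $Z=(1-\theta)U+\theta V$ differs from $z_J(s)$ by at most $5\sqrt d\,\eta^{-2}$ in $L^2$ norm.

Let $L\ge5\sqrt d\,\eta^{-4}$. By Chebyshev's inequality, with probability at least $1-\eta$ the point $Z$ lies in the cube of side $(1+2\eta)L$ concentric with $Q$. McCann's bound now gives
$$n\le\frac{(1+3\eta)^d(1+2\eta)^d}{1-\eta}\,\rho L^d\le e^{6d\eta}\rho L^d\le(1+\delta)\rho L^d.\qquad∎$$

## 4. Trajectory Generation

Theorem 1 says that there is enough room at each instant. We must still connect the resulting packings by a safe motion with bounded acceleration. We first do this for a team at rest, and then in a frame that moves with the unconstrained trajectories.

### 4.1 Rearrangement at Rest

A *configuration* is an indexed family $a=(a_i)$ of positions. In a *step*, all agents move along straight segments with a common parameter. A *path* is a sequence of steps. It is $\gamma$-separated if every configuration along it is.

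A dense configuration may leave no room for agents to pass each other. The next lemma creates room by slightly compressing a large surrounding region.

**Lemma 2 (Local Rearrangement).** *For each $r\ge1$ there is a radius $r_*$, with $r\le r_*\le Cr^{d+1}/\delta$, such that the following holds. Let $a,b$ be $\gamma$-separated, where $\gamma\in[\frac12,1]$. Suppose that $a_i,b_i\in B(o,r)$ whenever $a_i\ne b_i$. Then a $(1-\delta)\gamma$-separated path of four steps joins $a$ to $b$. Agents outside $B(o,r_*)$ stay fixed. Agents inside stay inside, and their paths depend only on the indices and endpoints of the agents in that ball.*

*Proof.* Take $o=0$. Call an agent *inner* if $|a_i|\le r$, or equivalently $|b_i|\le r$. There are at most $(5r)^d$ inner agents. Let $K=C_1r^d$, where $C_1\ge4$ is a large constant depending on $d$, and let $r_*=r+Kr/\delta$. Define $\Phi(0)=0$ and
$$\Phi(p)=p+\varphi(|p|)\frac p{|p|},\qquad
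\varphi(t)=\begin{cases}(K-1)t,&t\le r,\\ \max\{0,\,Kr-\delta(t-r)\},&t>r.\end{cases}$$
This map dilates $B(0,r)$ by $K$, and sends every other point to distance at least $Kr+1$ from the origin. It maps $B(0,r_*)$ into itself and fixes all points outside.

The function $g(t)=\varphi(t)+\delta t$ is nonnegative and nondecreasing. So, for unit vectors $e,e'$,
$$\langle g(t)e-g(t')e',\,te-t'e'\rangle\ge(g(t)-g(t'))(t-t')\ge0.$$
This gives $\langle\Phi(p)-\Phi(p'),p-p'\rangle\ge(1-\delta)|p-p'|^2$. The same inequality holds for convex combinations of $\Phi$ and the identity. Hence the step from $a$ to $\Phi(a)$ and the step from $\Phi(b)$ to $b$ are $(1-\delta)\gamma$-separated.

Between these steps, each inner agent moves from $Ka_i$ to a waypoint $m_i\in B(0,Kr)$, and then to $Kb_i$. The other agents wait, at distance at least $1$ from this ball. We choose the waypoints in order of index.

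Suppose $m_j$ has been chosen. In the first of the two middle steps, the relative position of $i$ and $j$ runs from $f=K(a_i-a_j)$ to $m_i-m_j$. This segment has length at most $4Kr$, and $|f|\ge K/2$. If the segment meets the open unit ball, the sine of its angle with the line $\mathbb Rf$ is less than $2/K$. In that case $m_i$ lies in the open cylinder of radius $8r$ about $m_j+\mathbb Rf$. The second middle step excludes a similar cylinder.

Thus $m_i$ need only avoid $2(5r)^d$ cylinders. Together they cover volume at most $CKr^{2d}$ in $B(0,Kr)$. That ball has volume at least $cK^2r^d=cC_1Kr^{2d}$, because $d\ge2$. For large $C_1$ an uncovered point exists, and we take the lexicographically least one. Inner agents then stay at least $1$ apart in both middle steps. ∎

Next, we apply Lemma 2 in parallel throughout the team.

**Lemma 3 (Parallel Rearrangement).** *For each $\ell\ge1$ there are $m,D\le(\ell/\delta)^C$, depending only on $\ell,\delta,d$, such that the following holds. Let $a,b$ be $(1-3\delta)$-separated, with $|a_i-b_i|\le\ell$ for all $i$. Then a $(1-5\delta)$-separated path of $m$ steps joins $a$ to $b$. Agent $i$ stays within $D$ of $a_i$. Its path is determined by the triples $(j,a_j,b_j)$ with $|a_j-a_i|\le D$, and it is constant if $a_j=b_j$ for all of these.*

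*Proof.* Partition space into a grid of half-open cubes of side $\Lambda=C_2\ell/\delta$, called *blocks*. A block is *active* if it contains $a_i$ or $b_i$ for some $i$ with $a_i\ne b_i$. Agent $i$ is a *migrant* if $a_i$ and $b_i$ lie in different blocks. Migrants start and end within $\ell$ of a block boundary. So at most $C\ell\Lambda^{d-1}$ of them leave or enter any one block.

*Intermediate configurations.* Let $S_Q$ shrink the block $Q$ about its center by the factor $1-\delta$. This frees a shell of thickness $\delta\Lambda/2$. For large $C_2$, the shell contains a fixed $1$-separated set of at least $c\delta\Lambda^d=cC_2\ell\Lambda^{d-1}$ *parking spots*, each at distance at least $1$ from $\partial Q$ and from $S_Q(Q)$. Split these evenly into departure spots and arrival spots. Choose $C_2$ so large that each half can hold all migrants of the block.

Define configurations $a'$ and $b'$ as follows, allotting spots in order of index.

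- An agent in an inactive block has $a_i'=b_i'=a_i=b_i$.
- A nonmigrant in an active block $Q$ has $a_i'=b_i'=S_Q(a_i)$.
- A migrant has its own departure spot $a_i'$ in the block of $a_i$, and its own arrival spot $b_i'$ in the block of $b_i$.

We pass through three stages, $a\to a'\to b'\to b$. In the first two stages, group the agents by the block of $a_i$. In the third, group them by the block of $b_i$. A *hybrid* of a stage is a configuration in which each group is entirely at its old positions or entirely at its new ones.

Every hybrid is $(1-4\delta)$-separated. Indeed, the primed positions in an active block form a $(1-4\delta)$-separated set at distance at least $1$ from the boundary of that block. In the first and third stages, each group remains in its own block. A pair of agents is therefore covered either by this observation or by the separation of $a$ or $b$. In the second stage, all positions are primed, and distinct agents use distinct points.

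*Schedule.* In every stage, the old and new positions of a group lie within $r=2\sqrt d\,\Lambda$ of the center of its block. Take $r_*$ from Lemma 2, and let $\chi=\lceil(2r_*+1)/\Lambda\rceil$. Color the blocks by their grid coordinates modulo $\chi$. The balls of radius $r_*$ about distinct centers of one color are at least $1$ apart.

In each stage, process the $\chi^d$ colors in turn. For a given color, switch the groups of all its active blocks simultaneously. To do so, apply Lemma 2 for each such block to the current hybrid and the hybrid with that one group switched.

Agents in different balls stay at least $1$ apart. Every other pair moves exactly as in a single application of Lemma 2, or does not move. The separation is therefore at least $(1-\delta)(1-4\delta)\ge1-5\delta$. The number of steps is $m=12\chi^d$.

*Locality.* In every hybrid, agent $i$ is within $2r$ of $a_i$. So it always stays within $4r_*$ of $a_i$, and any agent $j$ that shares a ball with it has $|a_j-a_i|\le6r_*$. The hybrid positions of $j$ are determined by the agents $j'$ with $|a_{j'}-a_j|\le r$. Whether a block is active is determined by the agents that start within $r$ of its center. Finally, an agent moves only inside the ball of an active block. Hence $D=7r_*$ has the stated properties. ∎

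### 4.2 Rearrangement in Motion

Fix a $k$-stable assignment, and set
$$L=\max\{L_0,2/\delta\},\qquad \ell=2\sqrt d\,L.$$

**Definition 3.** Agent $i$ is *crowded at $s$* if $|z_i(s)-z_j(s)|<(1-\delta)\kappa\Delta$ for some $j\ne i$.

By (6), no agent is crowded when $s\le\delta$ or $s\ge1-\delta$.

**Lemma 4 (Safe Snapshots).** *For each $s\in[\delta,1-\delta]$ there are offsets $e_i(s)$, of length at most $\ell/2$, such that $z(s)+e(s)$ is $(1-2\delta)$-separated. The offset $e_i(s)$ is determined by the triples $(j,x_j,y_j)$ with $|x_j-x_i|\le\ell/\delta$. It vanishes if none of these agents is crowded at $s$.*

*Proof.* Partition space into a grid of half-open cubes of side $L$, called *cells*. In the concentric cube of side $L-2$ in each cell, fix a $(1-2\delta)$-separated template of size
$$P\Big(\frac{L-2}{1-2\delta}\Big)\ge\rho L^d\Big(\frac{1-\delta}{1-2\delta}\Big)^d\ge(1+\delta)\rho L^d.$$
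If a cell contains a crowded agent, move all its agents to distinct template points, in order of index. Theorem 1 guarantees enough points. Leave all other agents in place.

A relocated agent is at distance at least $1$ from every other cell. Two agents that were not relocated are at least $1-\delta$ apart. This proves the separation.

The offset of $i$ depends only on agents with $|z_j(s)-z_i(s)|\le\sqrt d\,L+1\le\ell$. By (6), these agents start within $\ell/\delta$ of $x_i$. ∎

The agents may travel arbitrarily fast. However, (6) forces nearby agents to travel together, and so a bounded number of snapshots suffices.

**Lemma 5 (Drift).** *Let $W\ge1$, and let $s,s'\in[\delta,1-\delta]$ satisfy $|s-s'|\le\delta^2/(10W)$. Suppose that $|f_i|\le W$ for all $i$, and that $z(s)+f$ is $\gamma$-separated, where $\gamma\in[\frac12,1]$. Then $z(s')+f$ is $(\gamma-\delta)$-separated.*

*Proof.* Let $g\ge\frac12$ be the distance between $i$ and $j$ in $z(s)+f$. Then $|z_i(s)-z_j(s)|\le g+2W\le5Wg$. By (6),
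$$|x_i-x_j|+|y_i-y_j|\le10Wg/\delta.$$
Passing from $s$ to $s'$ therefore changes the relative position by at most $\delta g$. The new distance is at least $(1-\delta)g\ge\gamma-\delta$. ∎

### 4.3 The Full Solution to Problem 1

We state the main result in the original units. Its hypothesis holds for some $\varepsilon$ exactly when $\Delta>\Delta_k$. The agents share a clock and a coordinate frame.

**Theorem 2 (Repair Above the Threshold).** *Let $d\ge2$, $k\in\{2,3,\dots,\infty\}$, and $\varepsilon\in(0,1)$. There is $H=H(\varepsilon,k,d)$ with the following property. Suppose that Assumptions 1 and 2 hold and $2R\le(1-\varepsilon)\kappa_k\Delta$. Then every $k$-stable assignment $\sigma$ has safe trajectories $p_i=q_i+w_i$ such that:*

1. *Each $w_i$ is smooth, vanishes near $0$ and $T$, and satisfies $|w_i|+T|\dot w_i|+T^2|\ddot w_i|\le H\Delta$.*
2. *Each $w_i$ is determined by the triples $(j,x_j,y_j)$ with $|x_j-x_i|\le H\Delta$. It is zero unless one of these agents is crowded at some $s$, with $\delta=\varepsilon/20$.*
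3. *The energy is at most $E_0(\sigma)+H\min\{N\Delta^2/T^3,\ E_0(\sigma)\}$.*

*For $k=\infty$ one can take $H=(2/\varepsilon)^C$.*

*Proof.* Return to the units $T=\kappa\Delta=1$, and set $\delta=\varepsilon/20$. Take $m$ and $D$ from Lemma 3, with $\ell$ as in Section 4.2. Let $W=D+\ell$ and $n=\lceil10W/\delta^2\rceil$. Divide $[\delta,1-\delta]$ into $n$ equal intervals, with endpoints $s_0<\dots<s_n$.

*Construction.* For the interval $[s_\nu,s_{\nu+1}]$, put
$$a=z(s_\nu)+e(s_\nu),\qquad b=z(s_\nu)+e(s_{\nu+1}).$$
By Lemmas 4 and 5, both configurations are $(1-3\delta)$-separated, and $|a_i-b_i|\le\ell$. Run the path of Lemma 3 over this interval, giving equal time to each step. Traverse each step with one fixed smooth nondecreasing ramp that is constant near its ends.

Subtracting $z(s_\nu)$ from this path gives offsets $f_i(s)$, with $|f_i|\le W$, that lead from $e_i(s_\nu)$ to $e_i(s_{\nu+1})$. The pieces join smoothly. Since $e(\delta)=e(1-\delta)=0$, they extend smoothly by zero to $[0,1]$. Define $w_i(t)=f_i(s(t))$.

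*Safety.* On $[s_\nu,s_{\nu+1}]$, the configuration $z(s_\nu)+f(s)$ is $(1-5\delta)$-separated. By Lemma 5, $z(s)+f(s)$ is $(1-6\delta)$-separated. Outside $[\delta,1-\delta]$, inequality (6) gives separation $1-\delta$. As $1-6\delta\ge1-\varepsilon\ge2R$, the motion is safe.

*Part 1.* Each step occupies an $s$-interval of length at least $1/(2nm)$ and changes $f_i$ by at most $2W$. So $|w_i|+|\dot w_i|+|\ddot w_i|\le CW(nm)^2$.

*Part 2.* On $[s_\nu,s_{\nu+1}]$, the path of $i$ depends only on the triples $(j,a_j,b_j)$ with $|a_j-a_i|\le D$. These agents satisfy $|z_j(s_\nu)-z_i(s_\nu)|\le W$. By (6), they start within $W/\delta$ of $x_i$. By Lemma 4, their offsets are determined by the agents that start within $h=2W/\delta$ of $x_i$. If none of the latter is ever crowded, all those offsets vanish, and Lemma 3 gives $f_i=0$.

*Part 3.* By (4) and Part 1, it suffices to bound the number of agents with $w_i\ne0$. This number is at most $N$. For the other bound, suppose that $|z_i(s)-z_j(s)|<1-\delta$. Then $s\in(\delta,1-\delta)$, so $|x_i-x_j|\le1/\delta$ by (6). With $x=x_i-x_j$ and $y=y_i-y_j$,
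$$(1-\delta)^2>(1-s)|x|^2+s|y|^2-s(1-s)|y-x|^2\ge1-\tfrac14|y-x|^2.$$
Thus $|y-x|^2>4\delta$. By (3), one of the two agents has unconstrained energy at least $6\delta$. There are at most $E_0(\sigma)/(6\delta)$ agents with this much energy. By Part 2, every agent with a nonzero correction starts within $h+1/\delta\le2h$ of one of them. Since the starts are $1$-separated, at most $(4h+1)^dE_0(\sigma)/(6\delta)$ corrections are nonzero.

All constants in this proof are at most $(L/\delta)^C$. For $k=\infty$, Theorem 1 gives $L\le C\delta^{-4}$. ∎

Since $\min_\sigma E_0(\sigma)\le E^*$, the case $k=\infty$ justifies the decoupling at every positive clearance.

**Corollary 1 (Near-Optimality of Decoupling).** *Suppose that Assumptions 1 and 2 hold and $2R\le(1-\varepsilon)\Delta$. Choose an assignment that minimizes $E_0$, and repair it by Theorem 2. The resulting safe motion has energy at most*
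$$E^*+(2/\varepsilon)^C\min\{N\Delta^2/T^3,\ E^*\}.$$

For rest-to-rest transfers with root mean square assigned distance $\bar\ell$, the approximation ratio is therefore at most $1+(2/\varepsilon)^C\min\{1,\Delta^2/\bar\ell^2\}$, for every team size.

**Remark 1.** The proof of Theorem 2 uses stability only through (6) and through Theorem 1 for the agents in one cell. Those agents start within $\sqrt d\,L/\delta$ of each other. So the conclusions for $k=\infty$ hold under two weaker conditions: the assignment is $2$-stable, and no group contained in an agent's initial neighborhood of radius $C\varepsilon^{-5}\Delta$ can improve it by exchanging goals.

**Remark 2.** Suppose the initial and goal velocities are only within $V$ of $v^0$ and $v^f$. Add to each trajectory of Corollary 1 a function of amplitude at most $\delta\Delta$ that vanishes at both ends and corrects the end velocities. The separation remains at least $(1-8\delta)\Delta\ge2R$. This can be done with a bounded change of each control in $L^2$. The control of each unconstrained cubic also changes by a bounded amount. By the triangle inequality, the square root of the energy exceeds that of the true optimum by at most $C'\sqrt N$, where $C'$ depends on $\varepsilon,d,\Delta,T,V$.

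## 5. Tightness Results

The order $N$ in Theorem 2 cannot be improved for any $\Delta<2\sqrt2R$. Take $N/2$ widely separated squares of diagonal $\Delta$, with starts on one diagonal and goals on the other. Under an optimal assignment, each pair approaches to distance $\Delta/\sqrt2<2R$, and so pays a fixed positive repair cost. Below $\Delta_k$, the cost can be much larger.

**Theorem 3 (Failure Below the Threshold).** *Let $k$ be finite and $2R\le\Delta<\Delta_k$. There is $c'=c'(d,k,\Delta/R)>0$ such that, for all large $N$, some rest-to-rest instance with spacing $\Delta$ and $M=N$ has a $k$-stable assignment $\sigma$ with*
$$E(\sigma)-E_0(\sigma)\ge c'\max\{N^{1+2/d}\Delta^2/T^3,\ E_0(\sigma)\}.$$

*Proof.* Take $2R=T=1$, so that $\kappa\Delta<1$. By (7), the cube $[0,L]^d$ with $L=\Delta(N/\rho)^{1/d}$ contains $N$ starts that are $\Delta$-separated. Let $G$ rotate each of $\lfloor d/2\rfloor$ orthogonal coordinate planes by $\theta=\pi/k$, and fix the remaining axis if $d$ is odd. Set $y_i=Gx_i$. Then $E_0(\sigma)\le CNL^2$.

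This is Asplund's example [9], and we verify (5) one plane at a time. Identify a plane with $\mathbb C$. Expand the projections of a $k$-tuple of starts as $\xi_m=\sum_{j=0}^{k-1}c_je^{2\pi\mathrm ijm/k}$. The contribution of this plane to (5) is
$$k\sum_{j=0}^{k-1}|c_j|^2\Big(\cos\frac\pi k-\cos\frac{(2j-1)\pi}k\Big)\ge0.$$
A fixed axis contributes half a sum of squares. Thus $\sigma$ is $k$-stable.

The points $q_i(\frac12)$ lie in the parallelepiped $\Pi=\frac12(I+G)[0,L]^d$, which has volume $\kappa^dL^d$. Consider any safe execution $p_i=q_i+w_i$. For $\beta\in(0,1)$, let $n$ be the number of agents with $|w_i(\frac12)|\le\beta L$. Count those that lie in $u+[0,\beta L]^d$ at time $\frac12$, and integrate over $u\in\mathbb R^d$. This gives
$$n(\beta L)^d\le P(\beta L)\operatorname{vol}\big(\Pi+B(0,(1+\sqrt d)\beta L)\big)\le\rho(\beta L+1)^d(\kappa^d+C\beta)L^d.$$
Hence
$$\frac nN\le\Big(1+\frac1{\beta L}\Big)^d\Delta^d(\kappa^d+C\beta).$$
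For small fixed $\beta$ and large $N$, the right side is at most a constant less than $1$. So a fixed fraction of the agents have $\|\ddot w_i\|_{L^2}\ge|w_i(\frac12)|>\beta L$. By (4), the repair cost is at least a constant times $NL^2$. ∎

**Remark 3.** The same example shows that the horizon in Remark 1 must grow polynomially in $1/\varepsilon$. Use the angle $\theta\in(0,\pi/2)$ with $\tan\theta=\Delta/(2h)$, which gives a $2$-stable assignment. Consider a cycle of distinct starts in a ball of radius $h$, with edge lengths $l_m\ge\Delta$. Splitting $G$ into its symmetric and skew parts bounds the sum in (5) below by
$$\sum_m l_m\big(\tfrac12l_m\cos\theta-h\sin\theta\big)\ge0.$$
So the assignment is optimal in every neighborhood of radius $h$. If $2R=(1-\varepsilon)\Delta$, the volume argument still applies when $\cos(\theta/2)^{2\lfloor d/2\rfloor/d}<1-\varepsilon$. For small $\varepsilon$, this holds whenever $h\le c\varepsilon^{-1/2}\Delta$.

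Finally, we show that Corollary 1 needs its clearance, whichever assignment is used.

**Theorem 4 (Failure at Contact).** *Let $d=2$, $\Delta=2R(1+\varepsilon)$ with $0\le\varepsilon\le1/100$, and $N=7n^2$. There is a rest-to-rest instance with spacing $\Delta$ and $M=N$ such that, in the units $2R=T=1$,*
$$\min_\sigma E_0(\sigma)\le CN,\qquad E^*\ge\big(c\min\{\varepsilon^{-1},N^{1/4}\}-1\big)N.$$

*Proof.* Let $\zeta=e^{\mathrm i\pi/3}$ and $\alpha=2+\zeta$, so that $|\alpha|^2=7$. The triangular lattices $\mathcal L_1=\Delta\mathbb Z[\zeta]$ and $\mathcal L_2=(\alpha/\bar\alpha)\mathcal L_1$ both contain $\alpha\mathcal L_1$ with index $7$. Their shortest vectors differ in direction by at least $21^\circ$.

Let $\Pi$ be the half-open rhombus spanned by $n\Delta\alpha$ and $n\Delta\alpha\zeta$. The starts are $\mathcal L_1\cap\Pi$, and the goals are $\mathcal L_2\cap\Pi$. Matching within each cell of the common sublattice gives $\min_\sigma E_0(\sigma)\le CN$.

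Consider a safe motion of energy $E$, and put $\mu=\max\{1,E/N\}$. We must prove $\mu\ge c\min\{\varepsilon^{-1},N^{1/4}\}$. We may assume that $N$ is large and $\mu\le N^{1/4}$. At every time, the squared displacements of the agents sum to at most $2\mu N$. Call an agent *loose* when some other agent is at a distance in $[1.05,1.1]$ from it.

*1) Few agents are loose at any time.* We use the classical area argument for disk packings; see [13]. Intersect the Voronoi cell of agent $i$ with the disk of radius $1/\sqrt3$ about it. Each agent $j$ closer than $2/\sqrt3$ removes a cap with central angle
$$\theta_j=2\arccos\big(\sqrt3\,|p_i-p_j|/2\big)\le\pi/3$$
and area $(\theta_j-\sin\theta_j)/6$. The caps have disjoint interiors, since an open disk of radius $1/\sqrt3$ cannot contain three $1$-separated points. So $\sum_j\theta_j\le2\pi$.

The ratio $(\theta-\sin\theta)/\theta$ is strictly increasing on $(0,\pi/3]$. Hence the remaining area is at least $\sqrt3/2$, and it is at least $\sqrt3/2+c$ for a loose agent.

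Let $1\le D\le\sqrt N$. At most $2\mu N/D^2$ agents are displaced by more than $D$. The truncated cells of the others lie within $D+1$ of $\Pi$, in a region of area at most $\frac{\sqrt3}2(1+\varepsilon)^2N+CD\sqrt N$. Comparing areas, with $D=\mu^{1/3}N^{1/6}$, gives
$$\#\{\text{loose agents}\}\le CN\big(\varepsilon+(\mu/N)^{1/3}\big).\tag{10}$$

*2) Many neighbors separate.* A *strip* consists of $m\ge2$ consecutive starts in a horizontal row, together with their translates by $\Delta\zeta$. It is a chain of equilateral triangles. For $m\le c\sqrt N$, there are at least $cN/m$ disjoint strips.

Suppose all edges of a strip have length $\Delta$ at the final time. Distinct agents end at distinct points, so the final strip is congruent to the initial one. Its row has turned by at least $21^\circ$, and so its squared displacements sum to at least $cm^3$. Taking $m=\lceil C\sqrt\mu\rceil$ with $C$ large, this can happen for at most half of the strips.

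Choose one changed edge in each remaining strip. We obtain $b\ge cN/\sqrt\mu$ disjoint pairs of agents whose distance grows from $\Delta\le1.01$ to at least $\sqrt3$.

*3) Separating takes time.* For such a pair, let $f=p_i-p_j$ and $e=\int_0^1|\ddot f|^2\,dt$. Extend $f$ as a constant to negative times. Until $|f|$ first reaches $1.1$, comparison with the mean velocity over $[t-\tau,t]$ gives
$$|\dot f(t)|\le2.2/\tau+\sqrt{\tau e}\qquad\text{for every }\tau>0.$$
So $|\dot f|\le Ce^{1/3}$ up to that time, and both agents are loose for a time of at least $ce^{-1/3}$.

The values $e$ sum to at most $4\mu N$. By Jensen's inequality, the time integral of the number of loose agents is at least
$$cb^{4/3}(\mu N)^{-1/3}\ge cN/\mu.$$
With (10), this gives $1/\mu\le C(\varepsilon+(\mu/N)^{1/3})$. Hence $\mu\ge c/\varepsilon$ or $\mu\ge cN^{1/4}$. ∎

## 6. Conclusion

For agents in free space with common boundary velocities, we found how much cooperation in the assignment is needed to make collision avoidance cheap. Stability against exchanges among $k$ agents gives a local repair with bounded energy per agent when $\Delta>\Delta_k$, and it does not guarantee one when $\Delta<\Delta_k$. In the plane, the familiar spacing $2\sqrt2R$ is the first of these thresholds, and they decrease to the diameter of an agent. With an optimal assignment, any fixed positive clearance makes the decoupled solution near-optimal, uniformly in the size of the team.

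Several questions remain open. For finite $k$, we have not settled the critical spacing $\Delta=\Delta_k$, except when $k=2$ and $d$ is even, where (6) shows that no repair is needed. Explicit constants for finite $k$, and the best exponent of $\varepsilon$ in Corollary 1, are unknown. Our construction takes a stable assignment as given, so it does not account for the communication needed to find one. Finally, it would be useful to know whether similar thresholds exist among obstacles, or when the relative velocities of the goals grow with the size of the formation.

## References

[1] L. E. Beaver, A. A. Malikopoulos, An energy-optimal framework for assignment and trajectory generation in teams of autonomous agents, *Systems & Control Letters* 138 (2020) 104670.

[2] M. Turpin, N. Michael, V. Kumar, CAPT: Concurrent assignment and planning of trajectories for multiple robots, *International Journal of Robotics Research* 33 (2014) 98–112.

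[3] Scalable exact optimal transport assignments, arXiv:2612.22399 (2026).

[4] K. Solovey, J. Yu, O. Zamir, D. Halperin, Motion planning for unlabeled discs with optimality guarantees, *Robotics: Science and Systems* (2015), arXiv:1504.05218.

[5] T. Farhana, O. Filtser, S. Goldshtein, Unlabeled multi-robot motion planning with improved separation trade-offs, *Symposium on Computational Geometry* (2026), arXiv:2603.19502.

[6] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, C. Scheffer, Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch, *SIAM Journal on Computing* 48 (2019) 1727–1762.

[7] J. Kamm, A. Terpin, R. D'Andrea, A complete analytical characterization of optimal collision-free motion for two robots, arXiv:2610.41558 (2026).

[8] J. Kamm, A. Terpin, R. D'Andrea, Contact-based optimization for collision-free motion planning for a million robots, arXiv:2610.41548 (2026).

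[9] E. Asplund, A monotone convergence theorem for sequences of nonlinear mappings, *Proceedings of Symposia in Pure Mathematics* 18, Part 1 (1970) 1–9.

[10] R. J. McCann, A convexity principle for interacting gases, *Advances in Mathematics* 128 (1997) 153–179.

[11] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Mathematical Journal* 29 (1962) 341–346.

[12] T. Manole, S. Balakrishnan, J. Niles-Weed, L. Wasserman, Plugin estimation of smooth optimal transport maps, *Annals of Statistics* 52 (2024) 966–998.

[13] L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum*, Springer, 1953.
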